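# The Discrete Brezis-Ekeland Principle for Monotone Operators: Sharp Conditions for Strong Convergence

Claude

*Autonomous unpublished manuscript*

For gradient flows of convex functionals, the discrete Brezis-Ekeland principle yields strong $H^1$ convergence of the backward Euler scheme along every sequence of partitions with vanishing diameter. The principle extends to all maximal monotone operators. We show that the convergence theorem does not, and we determine what remains of it for the equation $u'+Au\ni0$ with $u(0)\in D(A)$. In an infinite-dimensional Hilbert space, we find a condition on the time-steps that is necessary and sufficient for strong $H^1$ convergence for all operators and all such data. Uniform partitions satisfy it, but their refinements need not. We also prove that no condition on the time-steps is needed if and only if the space has dimension at most two.

Keywords: Maximal monotone operator, Euler method, Brezis-Ekeland principle, variable time-steps, strong convergence

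Mathematics Subject Classification: 47H05, 47J35, 65J08

## 1. Introduction

Let $H$ be a real Hilbert space and $A:H\to2^H$ be maximal monotone. We consider the problem

$$u'+Au\ni0\quad\text{a.e. in }(0,T),\qquad u(0)=u_0\in D(A),\tag{1}$$

which has a unique Lipschitz continuous solution. Let $\{0=t_n^0<\dots<t_n^{N_n}=T\}$ be a sequence of partitions, with steps $\tau_n^i=t_n^i-t_n^{i-1}$ and diameters $\tau_n=\max_i\tau_n^i$. We always assume that $\tau_n\to0$. The *backward Euler scheme* reads

$$\delta e_n^i+Ae_n^i\ni0\quad\text{for }i=1,\dots,N_n,\qquad e_n^0=u_0,\tag{2}$$

where $\delta e_n^i=(e_n^i-e_n^{i-1})/\tau_n^i$. The piecewise affine interpolants $\widehat e_n$ converge to $u$ uniformly, and weakly in $H^1(0,T;H)$. We ask when the convergence is strong in $H^1(0,T;H)$.

If $A=\partial\phi$ is a subdifferential, it always is. *Stefanelli* [17, Thm. 4.1] proves this, for more general data and with no constraint on the steps, by means of a discrete Brezis-Ekeland principle. His functional $K_n$ has two parts. The first, $J_n$, makes sense for every maximal monotone operator. The second encodes the energy identity and requires a potential. It is natural to ask whether the potential is needed for the result or only for the proof.

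The answer depends on the partitions, through the measures

$$\mu_n(a,b)=\sum_{i=1}^{N_n}\tau_n^i\,\big|(a,b)\cap(t_n^{i-1},t_n^i)\big|.$$

If $a$ and $b$ are nodes, this is the sum of the squares of the steps between them. Consider the following conditions, to be satisfied for all $0<a<b\le T$:

$$\limsup_{n\to\infty}\frac{\mu_n(0,a)}{\mu_n(a,b)}<\infty,\tag{M1}$$

$$\lim_{h\downarrow0}\ \limsup_{n\to\infty}\frac{\mu_n(a-h,a)}{\mu_n(a,b)}=0.\tag{M2}$$

We call a sequence of partitions *admissible for $H$* if $\widehat e_n\to u$ strongly in $H^1(0,T;H)$ for every maximal monotone $A$ on $H$ and every $u_0\in D(A)$. Our results are the following.

> **(Time-steps)** If $\dim H=\infty$, a sequence of partitions is admissible for $H$ if and only if (M1) and (M2) hold.

> **(Dimension)** Every sequence of partitions is admissible for $H$ if and only if $\dim H\le2$.

Three examples illustrate the conditions.

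1. If $\tau_n^i\le C\tau_n^j$ whenever $i\le j$, then $\mu_n(a-h,a)/\mu_n(a,b)\le Ch/(b-a)$ and both conditions hold. This covers quasi-uniform partitions and partitions graded towards $t=0$.
2. Use steps $\tau_n$ on $[0,T/2]$ and steps $\tau_n'\le\tau_n$ on $[T/2,T]$. The conditions hold exactly when $\tau_n/\tau_n'$ is bounded. Thus refining the second half of a uniform partition by an unbounded factor, however slowly growing, destroys strong convergence for some operator.
3. Use steps comparable to $\tau_n^2$, except for one step of length $\tau_n$. If the long step starts at $T/2$, both conditions hold. If it ends at $T/2$, then (M1) holds and (M2) fails.

The measure $\mu_n$ records the numerical dissipation of the scheme. Before time $a$, this dissipation can displace the discrete solution by a distance $r$ almost as large as $\mu_n(0,a)^{1/2}$. A monotone operator can turn such a displacement into a rotation of radius $r$ and of speed independent of $r$. The rotation disappears in the uniform limit but is seen in $H^1$. It is damped out on $(a,b)$ only if $\mu_n(a,b)\gg r^2$. The main difficulty is to build one operator that does this for infinitely many of the given partitions.

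All results concern the unforced problem (1). The counterexample operator depends on the sequence of partitions. We do not characterize the admissible sequences for $3\le\dim H<\infty$, where (M1) and (M2) remain sufficient.

## 2. The discrete Brezis-Ekeland principle for monotone operators

The variational principle of *Brezis & Ekeland* [6] and *Nayroles* [13] has been extended to maximal monotone operators by *Ghoussoub* [11] and *Visintin* [18]. One replaces $\phi(v)+\phi^*(w)$ by a convex function representing $A$, such as that of *Fitzpatrick* [9],

$$\Phi(v,w)=\sup\{(v,w)-(v-y,w-z)\ :\ z\in Ay\}.$$

One has $\Phi(v,w)\ge(v,w)$, with equality iff $w\in Av$. The discrete functional of [17] becomes

$$J_n(v^0,\dots,v^{N_n})=\sum_{i=1}^{N_n}\tau_n^i\big(\Phi(v^i,-\delta v^i)+(\delta v^i,v^i)\big)+\frac12|v^0-u_0|^2.\tag{3}$$

It is convex and nonnegative, and it vanishes exactly at the solution of (2). Choosing $(y,z)=(e_n^i,-\delta e_n^i)$ in the supremum and summing, we recover the estimates of [17, Sect. 5.1]:

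$$\max_i|v^i-e_n^i|^2\le2J_n(v),\qquad\|\widehat v'-\widehat e_n'\|^2_{L^2(0,T;H)}\le\frac{2J_n(v)}{\min_i\tau_n^i}.\tag{4}$$

### 2.1. Main results

**Theorem 2.1 (Time-steps).**

(a) *If* (M1) *and* (M2) *hold, the sequence of partitions is admissible for every Hilbert space.*

(b) *If one of them fails and $\dim H=\infty$, there exist a maximal monotone $A$ on $H$ and $u_0\in D(A)$ such that*
$$\limsup_{n\to\infty}\|\widehat e_n'-u'\|_{L^1(0,T;H)}>0.$$
*If* (M1) *fails, $u$ can be taken of class $C^1$.*

**Theorem 2.2 (Dimension).**

(a) *If $\dim H\le2$, every sequence of partitions is admissible for $H$.*

(b) *If $\dim H\ge3$, there exist a maximal monotone $A$, a datum $u_0\in D(A)$, and refinements of a sequence of uniform partitions such that $u'=0$ on $(2T/3,T)$, while $\int_{2T/3}^T|\widehat e_n'|\ge1/2$ for all $n$.*

Together with (4), Theorem 2.1 gives the exact range of validity of the strong convergence statement of [17, Lemma 5.3] for problem (1).

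**Corollary 2.3.** *Let $\dim H=\infty$. The implication*
$$J_n(v_n)/\min_i\tau_n^i\to0\quad\Longrightarrow\quad\widehat v_n\to u\ \text{ strongly in }H^1(0,T;H)$$
*holds for all maximal monotone $A$ and all $u_0\in D(A)$ iff* (M1) *and* (M2) *hold.*

The counterexamples are exact solutions of (2). Hence, if $\dim H\ge3$, no functional vanishing on the Euler solutions can play the role of $K_n$ for all monotone operators and all partitions.

### 2.2. Earlier work

Uniform convergence of the Euler scheme goes back to *Crandall & Liggett* [7] and, for variable steps, to *Kobayashi* [12]; see also [4, 8]. Optimal uniform error bounds in Hilbert spaces are due to *Rulla* [16] and *Nochetto, Savaré & Verdi* [15]. Inequality (6) below is of the type underlying those bounds. On uniform partitions it quickly gives strong convergence, and we do not claim that case as new. Recent work on the Brezis-Ekeland principle treats error identities for subgradient flows [1] and metric spaces [2]. We know of no earlier result showing that the choice of steps affects the strong convergence of the velocities in (2).

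Constructing a counterexample by prescribing orbits and then extending the operator is an idea of *Genel & Lindenstrauss* [10]; see *Bauschke & Tung* [3] for a recent counterexample in that line. These works concern large times. The curve $\gamma$ of Subsection 4.2 is a screw line in the sense of *von Neumann & Schoenberg* [14].

We use the following facts from [5, Ch. II and Thm. 3.1]. Every monotone set has a maximal monotone extension. The sets $Ay$ are closed and convex, and the graph of $A$ is sequentially strongly-weakly closed. The solution of (1) has right derivative $-A^\circ u(t)$ at every $t<T$, where $A^\circ y$ is the element of minimal norm of $Ay$. The function $g(t)=|A^\circ u(t)|$ is nonincreasing and right-continuous.

## 3. Convergence

### 3.1. Basic estimates

We drop the index $n$ when no confusion can arise. On $(t^{i-1},t^i]$ we set
$$\overline e_n=e^i,\qquad\widehat e_n'=\delta e^i,\qquad g_n=|\delta e^i|,\qquad\omega_n(s)=t^i-s.$$
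Monotonicity gives $|\delta e^1|\le g(0)$ and $(\delta e^{i+1}-\delta e^i,\delta e^{i+1})\le0$, that is,

$$|\delta e^{i+1}|^2+|\delta e^{i+1}-\delta e^i|^2\le|\delta e^i|^2.\tag{5}$$

Hence $g_n$ is nonincreasing and bounded by $g(0)$. Moreover, $(\widehat e_n'-u',\overline e_n-u)\le0$ a.e. and $\widehat e_n-\overline e_n=-\omega_n\widehat e_n'$. It follows that

$$\frac12|\widehat e_n(t)-u(t)|^2+\int_0^t\omega_n\,g_n(g_n-g)\le0.\tag{6}$$

In particular, $\widehat e_n$ and $\overline e_n$ converge uniformly to $u$, and $\widehat e_n'\to u'$ weakly in $L^2(0,T;H)$. Every weak limit point of $-\widehat e_n'(t)$ belongs to $Au(t)$, so that

$$\liminf_{n\to\infty}g_n(t)\ge g(t)\qquad\forall t\in(0,T].\tag{7}$$

If $g_n\to g$ a.e., the $L^2$ norms of the velocities converge, and strong convergence follows.

### 3.2. Proof of Theorem 2.1(a)

Let $t\in(0,T)$ be a continuity point of $g$. We claim that

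$$\int_0^t\omega_n\,g_n(g-g_n)^+=o\big(\mu_n(0,t)\big).\tag{8}$$

Given $\varepsilon>0$, choose $0=s_0<\dots<s_m=t$ such that $g$ oscillates by at most $\varepsilon$ on each $[s_{j-1},s_j)$ and on $[s_{m-1},t]$. Let $h>0$ be small. Apply (7) at $t$ and at the points $s_j-h$, $1\le j<m$. As $g_n$ is nonincreasing, for large $n$ we have $g_n\ge g-2\varepsilon$ on $(0,t)$ outside the intervals $(s_j-h,s_j)$, $1\le j<m$. Since $\omega_n$ is bounded by the density of $\mu_n$, the integral in (8) is at most
$$2\varepsilon g(0)\mu_n(0,t)+g(0)^2\sum_{j=1}^{m-1}\mu_n(s_j-h,s_j).$$
Divide by $\mu_n(0,t)$ and let $n\to\infty$, then $h\to0$, then $\varepsilon\to0$. Condition (M2), with $a=s_j$ and $b=t$, gives (8).

By (6) and (8), also $\int_0^t\omega_ng_n(g_n-g)^+=o(\mu_n(0,t))$. Fix $0<a<a'<t$. On $(a,t)$ we have
$$g_n(g_n-g)^+\ge\big((g_n(t)-g(a))^+\big)^2.$$
The mean of $\omega_n$ over any initial portion of a step is at least half the length of that step. For large $n$ there is a node in $[a,a']$, and (M1) yields $c>0$ such that
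$$\int_a^t\omega_n\ge\frac12\mu_n(a',t)\ge c\,\mu_n(0,t).$$
Therefore $\limsup_ng_n(t)\le g(a)$. Letting $a\uparrow t$ and using (7), we get $g_n(t)\to g(t)$. This holds for all but countably many $t$. □

**Remark 3.1.** If $g$ is continuous, one can apply (7) at the points $s_j$ themselves, and (M2) is not needed. In view of Theorem 2.1(b), in infinite dimensions (M1) alone is necessary and sufficient for strong convergence on all problems (1) with a $C^1$ solution.

## 4. Failure of strong convergence

We now prove Theorem 2.1(b). We construct a solution $u$ together with further solutions $Z_k$ of the same equation. In the final stage, $Z_k$ turns rapidly around $u$ on a circle of radius $r_k$. We then show that, on a suitable partition, the Euler solution issuing from $u(0)$ stays within $(1-c)r_k$ of $Z_k$, with $c>0$ independent of $k$. This forces it to oscillate.

### 4.1. A comparison estimate

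**Lemma 4.1.** *Let $Z\in W^{2,1}(0,T;H)$ satisfy $-Z'(t)\in AZ(t)$ for all $t$. Set $d^i=e^i-Z(t^i)$ and $R^j=\int_0^{t^j}|Z''|\,d\mu_n$. Then*

$$|d^j|^2+\sum_{i=1}^j|d^i-d^{i-1}|^2\le(|d^0|+2R^j)^2,\tag{9}$$

*and $|\widehat e-Z|\le\max\{|d^{j-1}|,|d^j|\}+R^j$ on $[t^{j-1},t^j]$.*

*Proof.* We have $d^i-d^{i-1}=\tau^i(\delta e^i-Z'(t^i))+\rho^i$ with $|\rho^i|\le R^i-R^{i-1}$. By monotonicity, $(d^i-d^{i-1},d^i)\le|\rho^i||d^i|$. This gives $|d^i|\le|d^0|+R^i$ and
$$|d^i|^2-|d^{i-1}|^2+|d^i-d^{i-1}|^2\le2|\rho^i||d^i|.$$
Summing yields (9). Finally, on the $j$-th step $Z$ differs from its affine interpolant by at most $R^j-R^{j-1}$. □

### 4.2. A monotone family of curves

Let $E=L^2(\mathbb R)$ and $\gamma(\ell)=(2/\pi)^{1/4}\exp(-(\cdot-\ell)^2)\in E$. Then $(\gamma(\ell),\gamma(\ell'))=\exp(-(\ell-\ell')^2/2)$, so that $|\gamma|=|\gamma'|=1$ and $|\gamma''|\le2$. We identify a closed subspace of $H$ with $\mathbb R\times\ell^2(E)$.

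Suppose we are given:

- times $0<a_1<a_2<a_3<b\le T$;
- radii $r_k>0$ with $\sum_kr_k^2\le1$;
- Lipschitz functions $q_k:[0,T]\to[0,1]$, vanishing on $[a_1,T]$, with $\sum_kq_k^2\le1$;
- a nondecreasing, absolutely continuous function $\kappa:[0,T]\to[0,1/2]$.

Define
$$y_k(t)=r_k\,\gamma\Big(\frac1{r_k}\int_0^tq_k\Big),\qquad y_k^*=y_k(T),\qquad G_k(\ell)=\ell\exp\Big(-\frac{\ell^2}{2r_k^2}\Big).$$
Thus $y_k$ moves with speed $q_k$ on the sphere of radius $r_k$. For $\ell\ge0$ we have $0\le G_k(\ell)\le\min\{\ell,r_k\}$, and $G_k(\ell)\ge\ell/2$ if $\ell\le r_k$. Differentiating the Gaussian kernel we find, for $s\le t$,

$$\big(y_k(t)-y_k(s),y_k'(\zeta)\big)=q_k(\zeta)\,G_k\Big(\int_s^tq_k\Big)\qquad\text{for }\zeta\in\{s,t\}.\tag{10}$$

In particular, $(y_k-y_k^*,y_k')\le0$, and
$$I_k(s,t):=\big(y_k(t)-y_k(s),y_k'(t)-y_k'(s)\big)=\big(q_k(t)-q_k(s)\big)\,G_k\Big(\int_s^tq_k\Big).$$
We assume that

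$$\sum_{k<j}I_k(s,t)\le(t-s)\big(\kappa(t)-\kappa(s)\big)\qquad\forall s\le t,\ j\in\mathbb N.\tag{11}$$

The series converges absolutely, so (11) holds for $j=\infty$ as well.

Set $\Lambda=1+(2T+1)/(a_2-a_1)$ and let $0<\sigma\le1/(2\Lambda)$. Let $p$ vanish on $[0,a_2]$, be affine on $[a_2,a_3]$, and equal $\sigma$ on $[a_3,T]$. Choose unit vectors $f_k\in E$ orthogonal to $y_k^*$, and set
$$w_k=y_k^*-(\cos\Theta_k)\,y_k^*-(\sin\Theta_k)\,r_kf_k,\qquad\Theta_k(t)=\frac1{r_k}\int_0^tp.$$
The curve $w_k$ rests at $0$ until time $a_2$, and then turns around $y_k^*$ with speed $p$. Define the scalar function $x$ by $x(0)=0$ and $x'=2-\kappa-\Lambda p$, so that $1\le x'\le2$. Our curves are
$$Z_k=(x;\,y_1,\dots,y_{k-1},w_k,y_{k+1}^*,y_{k+2}^*,\dots),\qquad Z_\infty=(x;\,y_1,y_2,\dots).$$
For finite $k$ we have $Z_k\in W^{2,1}(0,T;H)$. The curve $Z_\infty$ is Lipschitz, and we define $Z_\infty'(t)$ componentwise for every $t$.

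**Lemma 4.2.** *The set $\{(Z_k(t),-Z_k'(t)):t\in[0,T],\ k\in\mathbb N\cup\{\infty\}\}$ is monotone.*

*Proof.* For $s\le t$ we must show that $(Z_j(t)-Z_k(s),Z_j'(t)-Z_k'(s))\le0$. The scalar component contributes at most

$$-(t-s)\big(\kappa(t)-\kappa(s)\big)-\Lambda(t-s)\big(p(t)-p(s)\big).\tag{12}$$

First replace all the $w_l$ by $0$. A component $l<\min\{j,k\}$ contributes $I_l(s,t)$. In every other component, one of the two curves is constant and equal to $0$ or $y_l^*$. Such a component contributes $0$, or $(y_l,y_l')=0$, or $(y_l-y_l^*,y_l')\le0$. By (11), the total is compensated by the first term of (12). This settles the case $t\le a_2$.

Let $t>a_2$ and $s<a_1$. Only $w_j(t)$ has to be restored, and only if $j<\infty$. We have $|w_j(t)|\le Tp(t)$ and $|w_j'(t)|=p(t)\le1$. The $j$-th components of $Z_k(s)$ and $Z_k'(s)$ have norm at most $1$. The scalar product therefore changes by at most $(2T+1)p(t)$. This is compensated by the second term of (12), since $p(s)=0$ and $t-s\ge a_2-a_1$.

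Finally let $s\ge a_1$, so that all the $y_l$ are at rest. If $j\ne k$, the $E$-valued components contribute only terms $(w_l-y_l^*,w_l')=0$. If $j=k<\infty$, they contribute
$$\big(p(t)-p(s)\big)\,r_k\sin\big(\Theta_k(t)-\Theta_k(s)\big)\le\big(p(t)-p(s)\big)(t-s),$$
which is compensated by (12) because $\Lambda\ge1$. □

Let $A$ be any maximal monotone extension of this set in $H$, and let $u_0=Z_\infty(0)$. The solution of (1) is $u=Z_\infty$.

### 4.3. Choice of the parameters

In each of the two cases below we first fix the times, a number $\beta\in(0,1/2]$, and amplitudes $\alpha_k\in(0,1]$. We put
$$\eta=\beta/40,\qquad\sigma=\min\{1/(2\Lambda),\eta/5\},\qquad\varepsilon_k=2^{-k-2},\qquad r_0=1.$$
We then select indices $n_1<n_2<\dots$ inductively and set

$$M_k=\mu_{n_k}(0,b),\qquad r_k=\alpha_k\sqrt{M_k}/\eta.\tag{13}$$

Since $\mu_n(0,b)\le T\tau_n\to0$, by taking $n_k$ large we can require that

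$$r_k\le\varepsilon_k^3r_{k-1},\qquad C_kM_k\le r_k/k.\tag{14}$$

Here $C_k$ is the constant in (17)–(18) below, which depends only on choices made before $n_k$. At stage $k$, the symbols $t^i$, $\tau^i$, $e^i$ and $\mu$ refer to the partition $n_k$.

**Case 1: (M1) fails for some $a<b$.** Fix $a<a_0<a_1<a_2<a_3<b$, and set $\beta=1/2$, $\alpha_k=2^{-k}$, $\kappa=0$. Let $q_k$ equal $\alpha_k$ on $[0,a_0]$, be affine on $[a_0,a_1]$, and vanish afterwards. Each $q_k$ is nonincreasing, so (11) holds. Since $\sum_k\alpha_k<\infty$, the solution $u$ is of class $C^1$.

Choose $n_k$ with $\mu(a,b)\le\alpha_k^2M_k$ and $\tau_{n_k}<a_0-a$. Let $i_k$ be the last index with $t^{i_k}\le a_0$. Then $\sum_{i\le i_k}(\tau^i)^2\ge\mu(0,a)\ge\beta M_k$.

**Case 2: (M1) holds, and (M2) fails for some $a<b$.** There is $\beta\in(0,1/2]$ such that, for each $h\in(0,a)$,
$$\mu_n(a-h,a)\ge2\beta\,\mu_n(0,b)\quad\text{for infinitely many }n.$$
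Fix $a=a_1<a_2<a_3<b$ and $\alpha_k=1$. The amplitudes are no longer summable, so the components will move in succession, each handing its speed over to the next.

Start from $s_1=0$. Given $s_k<a$, put $L_k=(a-s_k)/3$ and choose $n_k$ such that, in addition to (14),

$$\tau_{n_k}<L_k,\qquad r_k\le\varepsilon_k^3L_k,\qquad\mu(a-L_k,a)\ge2\beta M_k.\tag{15}$$

Let $i_k$ be the last index with $t^{i_k}<a$, and put $s_{k+1}=(t^{i_k}+a)/2$. Then $s_k\uparrow a$. The interval $U_k=[s_k,s_k+L_k]$ lies at distance greater than $L_k$ from every other $U_l$.

Let $\theta_1\equiv\pi/2$. For $k\ge2$, let $\theta_k$ vanish before $U_k$, be affine on $U_k$, and equal $\pi/2$ after $U_k$. Set
$$q_k=\sin\theta_k\cos\theta_{k+1},\qquad\kappa=2\sum_{k\ge2}\varepsilon_k\theta_k\le\pi/8.$$
Then $\sum_kq_k^2\le1$, and $q_k=1$ on $[a-2L_k,s_{k+1}]$.

**Lemma 4.3.** *Condition* (11) *holds in Case 2.*

*Proof.* Fix $s<t$, and write $I_k^\pm$ for the positive and negative parts of $I_k(s,t)$. As $I_1^+=0$, it suffices to show for $k\ge2$ that

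$$I_k^+\le I_{k-1}^-+2\varepsilon_k(t-s)\Delta,\qquad\text{where }\Delta=\theta_k(t)-\theta_k(s).\tag{16}$$

We have $q_k(t)-q_k(s)\le\Delta$, hence $I_k^+\le r_k\Delta$. This proves (16) if $\Delta=0$ or $t-s\ge r_k/\varepsilon_k$.

Otherwise $[s,t]$ meets $U_k$, and $t-s\le\varepsilon_k^2\min\{L_k,r_{k-1}\}$ by (14) and (15). Thus $\Delta\le\varepsilon_k$, and on $[s,t]$ we have $q_{k-1}=\cos\theta_k$ and $q_k=\sin\theta_k$. With $\theta=\theta_k(t)$, Taylor's formula gives
$$I_k^+\le\big(\Delta\cos\theta+\Delta^2/2\big)(t-s)\sin\theta\le(t-s)\Delta\big(\sin\theta\cos\theta+\varepsilon_k/2\big).$$
The number $\ell=\int_s^tq_{k-1}$ lies between $(t-s)\cos\theta$ and $t-s$. Hence
$$G_{k-1}(\ell)\ge\ell-\ell^3/(2r_{k-1}^2)\ge(t-s)(\cos\theta-\varepsilon_k).$$
Moreover, $q_{k-1}(s)-q_{k-1}(t)$ is nonnegative and lies between $\Delta\sin\theta-\Delta^2/2$ and $\Delta$. Therefore
$$I_{k-1}^-\ge(t-s)\Delta\big(\sin\theta\cos\theta-3\varepsilon_k/2\big),$$
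and (16) follows. □

**Properties common to both cases.** We have $\mu(a_2,b)\le\alpha_k^2M_k$ and $t^{i_k}<a_1$. For each $k$, one of the following holds:

(A) the steps with $i\le i_k$ on which $q_k\equiv\alpha_k$ satisfy $\sum(\tau^i)^2\ge\beta M_k$;

(B) we are in Case 2, and $\tau^j(a-t^{j-1})\ge\beta M_k$ for $j=i_k+1$.

In Case 2 this follows from (15), because every step meeting $(a-L_k,a)$ starts after $a-2L_k$.

Set $\kappa_k=0$ in Case 1 and $\kappa_k=2\sum_{l>k}\varepsilon_l\theta_l$ in Case 2. From $|y_l''|\le|q_l'|+2q_l^2/r_l$ and $|w_k''|\le p'+p^2/r_k$ we obtain

$$|Z_k''|\le C_k+\kappa_k'+\sigma^2r_k^{-1}\mathbf 1_{(a_2,T)}\quad\text{a.e. in }(0,T),\tag{17}$$

$$|Z_{k+1}''|\le C_k+2\alpha_k^2r_k^{-1}\quad\text{a.e. in }(0,t^{i_k}).\tag{18}$$

The constant $C_k$ depends only on $k$, the fixed parameters, $r_1,\dots,r_{k-1}$ and, in Case 2, $s_1,\dots,s_k$. For (18) in Case 2, note that $t^{i_k}<s_{k+1}$. Thus the requirement (14) is not circular.

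### 4.4. The numerical dissipation

From now on $k$ is large, and $o(1)$ refers to $k\to\infty$. Every step contained in $[0,b]$ satisfies $\tau^i\le\sqrt{M_k}$. Every step starting before $a_1$ ends before $a_2$. In particular, $\int\kappa_k'\,d\mu\le\sqrt{M_k}\,\kappa_k(T)=o(r_k)$. Since $\alpha_k^2M_k=\eta^2r_k^2$, relations (14), (17) and (18) give

$$\int_0^b|Z_k''|\,d\mu\le(\sigma^2\eta^2+o(1))\,r_k,\qquad\int_0^{t^{i_k}}|Z_{k+1}''|\,d\mu\le(2\eta^2+o(1))\,r_k.\tag{19}$$

Put $d^i=e^i-Z_k(t^i)$ and $\widetilde d^{\,i}=e^i-Z_{k+1}(t^i)$. By (14), $|d^0|=(1+o(1))r_k$ and $|\widetilde d^{\,0}|=o(r_k)$. Lemma 4.1 applied to $Z_{k+1}$ yields

$$|\widetilde d^{\,i_k}|^2+\sum_{i\le i_k}|\widetilde d^{\,i}-\widetilde d^{\,i-1}|^2\le(5\eta^2r_k)^2.\tag{20}$$

We regard $y_k$ as a curve in $H$ by placing it in the $k$-th component. On $[0,a_2]$, the difference $Z_{k+1}-Z_k$ equals $y_k$ plus a constant vector.

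**Lemma 4.4.** *For large $k$,*
$$\sum_{t^i\le a_2}|d^i-d^{i-1}|^2\ge\eta^4r_k^2.$$

*Proof.* Suppose that (A) holds. On the steps in question $\alpha_k\tau^i\le\eta r_k$, so (10) gives
$$|y_k(t^i)-y_k(t^{i-1})|\ge G_k(\alpha_k\tau^i)\ge\alpha_k\tau^i/2.$$
The increments of $d$ are the sums of those of $\widetilde d$ and $y_k$. By (20) and the triangle inequality in $\ell^2$,
$$\Big(\sum_{i\le i_k}|d^i-d^{i-1}|^2\Big)^{1/2}\ge\frac{\sqrt\beta}2\,\eta r_k-5\eta^2r_k\ge\eta^2r_k.$$

Suppose that (B) holds, and write $\tau=\tau^j$. Since $\tau\le\sqrt{M_k}$, we have $\tau\ge a-t^{j-1}\ge\beta\sqrt{M_k}$. Set
$$\ell=\beta\sqrt{M_k}/2=20\eta^2r_k,\qquad s=t^{j-1}+\ell.$$
Then $\ell\le\tau/2$, $\ell\le r_k$ and $s\le s_{k+1}$, so that $q_k=1$ on $[t^{j-1},s]$. On the $j$-th step only the scalar component of $Z_k$ moves. Define
$$W=\delta e^j-Z_k'(s),\qquad X=\tau Z_k'(s)-Z_k(s)+Z_k(t^{j-1}),\qquad Y=y_k(s)-y_k(t^{j-1}).$$
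We have $|X|\le2\tau$, $X\perp y_k'(s)$ and $|Y|\le\ell$. Monotonicity of $A$, applied at $e^j$ and $Z_{k+1}(s)$, reads
$$\big(\widetilde d^{\,j-1}+\tau W+X-Y,\ W-y_k'(s)\big)\le0.$$
By (10), $(Y,y_k'(s))=G_k(\ell)\ge10\eta^2r_k$. By (20), $|\widetilde d^{\,j-1}|\le5\eta^2r_k=\ell/4$. Expanding and dropping the term $\tau|W|^2$, we obtain
$$10\eta^2r_k\le|\widetilde d^{\,j-1}|+\big(|\widetilde d^{\,j-1}|+\ell+3\tau\big)|W|\le5\eta^2r_k+4\tau|W|.$$
Thus $\tau|W|\ge\frac54\eta^2r_k$. On this step $Z_k'$ varies by at most $\kappa_k(T)=o(1)$. Hence $|d^j-d^{j-1}-\tau W|=o(r_k)$, and $|d^j-d^{j-1}|\ge\eta^2r_k$. □

### 4.5. Proof of Theorem 2.1(b)

Apply Lemma 4.1 to $Z_k$, using (19), Lemma 4.4 and $\sigma\le\eta/5$. At every node $t^j\in[a_2,b]$,
$$|d^j|^2\le\Big(\big(1+\tfrac2{25}\eta^4+o(1)\big)^2-\eta^4\Big)r_k^2\le\big(1-\tfrac45\eta^4\big)r_k^2,$$
so that $|d^j|\le(1-\frac25\eta^4)r_k$. Fix $b'\in(a_3,b)$. The last assertion of Lemma 4.1 gives, for large $k$,

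$$|\widehat e_{n_k}-Z_k|\le\big(1-\tfrac13\eta^4\big)r_k\quad\text{on }[a_3,b'].\tag{21}$$

On this interval $Z_k-u$ is the vector $w_k-y_k^*$, placed in the $k$-th component. It has norm $r_k$ and is reversed after time $\pi r_k/\sigma$. By (21), over each subinterval of that length the increment of $\widehat e_{n_k}-u$ has norm at least $\frac23\eta^4r_k$. Summing over consecutive subintervals, we conclude that
$$\liminf_{k\to\infty}\int_{a_3}^{b'}|\widehat e_{n_k}'-u'|\ge\frac{2\eta^4\sigma}{3\pi}\,(b'-a_3)>0.\qquad□$$

## 5. Finite dimensions

### 5.1. A counterexample in dimension three

We prove Theorem 2.2(b). By rescaling time we may take $T=3$. We work in a subspace $\mathbb R^3\subset H$ with coordinates $(x,\xi,z)$. In the plane $z=0$ consider the Lipschitz field
$$F(x,\xi)=(1,-\xi)+(\xi-x)^+(1,-1).$$
It is the negative gradient of the convex function $-x+\frac12\xi^2+\frac12((\xi-x)^+)^2$, and its first component is at least $1$.

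The orbit of $F$ through the origin continues along the positive $x$-axis with unit speed. Just before the origin it lies in $\{\xi>x\}$. There $F$ is affine, and the vectors $F$ and $(DF)F$ are close to $(1,0)$ and $(-1,1)$. Choose $u_0$ on this part of the orbit, so close to the origin that these two vectors are independent at $u_0$ and that $(1,0)$ is reached at a time $t_*<2$.

The solution of $P_\tau=u_0+\tau F(P_\tau)$ and the orbit have the respective expansions
$$u_0+\tau F+\tau^2(DF)F+O(\tau^3),\qquad u_0+sF+\tfrac12s^2(DF)F+O(s^3).$$
Hence $P_\tau$ is off the orbit for small $\tau>0$. The trajectory of $F$ that leaves $P_\tau$ at time $\tau$ therefore crosses the line $x=1$ at a nonzero height. As $\tau\to0$, this height tends to $0$ and the crossing time tends to $t_*$.

Choose small steps $\tau_k=3/N_k\to0$ for which the crossing times $t_k$ and heights $\xi_k$ satisfy
$$t_k<2,\qquad0<|\xi_k|<1/2,\qquad|\xi_{k+1}|\le\exp(-3)|\xi_k|/2.$$
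Put $r_k=\exp(-6)\xi_k^2/32$, and continue the $k$-th trajectory on $[t_k,3]$ by
$$Z_k(t)=\big(1+r_k\sin\Theta,\ \xi_k\exp(t_k-t),\ r_k(1-\cos\Theta)\big),\qquad\Theta=(t-t_k)/r_k.$$
Consider the following pairs of positions and velocities:

(i) $(P,F(P))$, for $P$ in the half-plane $\{x\le1,\ z=0\}$;

(ii) $(Z_k(t),Z_k'(t))$, for $k\in\mathbb N$ and $t\in[t_k,3]$;

(iii) $((1,0,0),0)$.

We claim that $(P-\widetilde P,V-\widetilde V)\le0$ for any two of them. For two pairs of type (i) this follows from convexity. For a pair of type (i) at $(x,\xi,0)$ and one of type (ii) at $(\widetilde x,\widetilde\xi,\widetilde z)$, the product equals
$$-(1-x)(1-\cos\Theta)-(\xi-\widetilde\xi)^2-(\xi-x)^+\big(\xi-x+\widetilde x-\widetilde\xi\big).$$
This is nonpositive because $\widetilde x>\widetilde\xi$. For types (i) and (iii), the product is $-(1-x)-\xi^2-(\xi-x)^+(\xi-x+1)\le0$. For two points of the same $Z_k$, it is $-(\xi-\widetilde\xi)^2$.

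It remains to compare $Z_k$ with $Z_l$, $l>k$, or with (iii). The heights differ by at least $\exp(-3)|\xi_k|/2$, so the second coordinate contributes at most $-8r_k$. The other two coordinates contribute at most $4r_k\cdot2$. The claim follows.

Let $A$ be a maximal monotone extension of the set of the pairs $(P,-V)$. The solution $u$ follows $F$ and rests at $(1,0,0)$ from time $t_*$ on. One Euler step of length $\tau_k$ leads from $u_0$ to $P_{\tau_k}$. The exact solution starting there coincides with $Z_k$ on $[2,3]$, where its speed is at least $1$.

Take the uniform partition with step $\tau_k$, keep its first step, and divide each of the others into $m$ equal parts. As $m\to\infty$ with $k$ fixed, the Euler solution converges uniformly to $Z_k$ on $[2,3]$, by (6). Length is lower semicontinuous under uniform convergence. For $m=m_k$ large we thus have $\int_2^3|\widehat e'|\ge1/2$. □

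### 5.2. Unconditional convergence in the plane

We prove Theorem 2.2(a). We may assume that $H=\mathbb R^2$, since a problem on the line extends trivially to the plane. Suppose that strong convergence fails. By Helly's theorem and (7), along a subsequence $g_n$ converges pointwise to a nonincreasing function $g_\infty\ge g$, and $g_\infty>g$ on a set of positive measure. Hence the set $S$ of those $t\in(0,T)$ at which $g_\infty$ is continuous, $u$ is differentiable, and $g_\infty(t)>g(t)$ is uncountable.

*Step 1: the velocities fill an arc.* Fix $t\in S$ and put $\lambda=g_\infty(t)$. Choose $h_n\to0$ with $\tau_n+\|\widehat e_n-u\|_\infty=o(h_n)$, and let $D_n=[t-h_n,t+h_n]$. Since the $g_n$ are monotone and $g_\infty$ is continuous at $t$, we have $\sup_{D_n}|g_n-\lambda|\to0$. By (5), the jumps of $\widehat e_n'$ within $D_n$ tend uniformly to $0$. The mean of $\widehat e_n'$ over either half of $D_n$ tends to $u'(t)$.

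Along a further subsequence, the sets $\widehat e_n'(D_n)$ therefore converge in the Hausdorff distance to a connected subset $\Gamma$ of the circle of radius $\lambda$. The convex hull of $\Gamma$ contains $u'(t)$. As $|u'(t)|<\lambda$, the set $\Gamma$ is not a single point. Since $-\Gamma\subset Au(t)$, the convex set $Au(t)$ has nonempty interior.

By monotonicity, the interiors of the sets $Ay$ are pairwise disjoint, so only countably many are nonempty. Thus $u$ takes some value $y$ on an uncountable subset of $S$. This subset contains one of its accumulation points $t$, and there $u'(t)=0$. We fix this $t$ and the corresponding $\lambda$, $D_n$, $\Gamma$ and subsequence. Then $0\in\operatorname{conv}\Gamma$.

*Step 2: $0$ is not interior to $\operatorname{conv}\Gamma$.* Otherwise $Ay$ contains a ball of radius $\rho>0$ centered at $0$. Monotonicity gives $(\delta e^i,e^i-y)\le-\rho|e^i-y|$, whence
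$$|e^i-y|\le\big(|e^{i-1}-y|-\rho\tau^i\big)^+.$$
Since $|\overline e_n(t)-y|=o(h_n)$, the discrete solution comes to rest at $y$ before time $t+h_n/2$. This contradicts $\lambda>0$.

*Step 3: conclusion.* We can now choose orthonormal coordinates in which $\Gamma$ lies in the closed upper half-plane. Write $\widehat e_n'=(v_1,v_2)$, with value $(v_1^i,v_2^i)$ on the $i$-th step. On $D_n$ we have $v_2\ge-o(1)$, and the mean of $v_2$ is $o(1)$. Hence

$$\int_{D_n}|v_2|=o(h_n).\tag{22}$$

On the left half of $D_n$, the mean of $|v_1|$ thus tends to $\lambda$ while that of $v_1$ tends to $0$. So $v_1$ takes both signs there.

Call a node $t^i\in[t-h_n,t+h_n)$ a *turning node* if $v_1^iv_1^{i+1}\le0$. At such nodes $|v_1^i|=o(1)$ uniformly, because the jumps are small. Consider a stretch from a turning node $t^i$ to the next one or, if there is none, to the last node in $D_n$. On this stretch $v_1$ has constant sign. For a node $t^j>t^i$ of the stretch, put $X^j=\int_{t^i}^{t^j}|v_1|$ and $Y^j=\int_{t^i}^{t^j}|v_2|$. For large $n$, the inequality $(e^j-e^i,\delta e^j-\delta e^i)\le0$ gives
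$$X^j\big(|v_1^j|-|v_1^i|\big)\le3\lambda Y^j.$$
If $|v_1^j|\ge\lambda/2$, then $X^j\le12Y^j$. Since $|v_1|+|v_2|\ge\lambda/2$ on $D_n$, it follows that $t^j-t^i\le26\,Y^j/\lambda$. After the last such $j$, or on the whole stretch if there is none, we have $|v_2|\ge\lambda/2$. The length of each stretch is therefore at most $26/\lambda$ times the integral of $|v_2|$ over it.

The first turning node lies in the left half of $D_n$. Summing over the stretches, we obtain
$$h_n-\tau_n\le\frac{26}\lambda\int_{D_n}|v_2|,$$
which contradicts (22). □
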